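# THE LONGEST RUNS OF THE ALTERNATING BASIS ALGORITHM FOR ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barr, Glover and Klingman proved that their alternating basis algorithm for the $n\times n$ assignment problem terminates whichever dual infeasible arc enters the basis. This paper determines, up to a constant factor in the exponent, how many pivots it can take. For arbitrary real costs every run has fewer than $2\cdot n!$ pivots, and for $n\ge8$ some problem has a run of at least $(n-7)!/2^{n-7}$ pivots. If the $m$ arc costs are independent, lie in $[0,1]$, and have densities at most $\phi$, then the longest run, over all starting bases and entering choices, has expected length at most $64mn^3\phi\,4^{\sqrt{n\log_2(m/n)}}$. For complete problems with independent uniform costs, the longest run has length $2^{\Theta(\sqrt{n\log n})}$ with probability tending to one.

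## 1. INTRODUCTION

The alternating basis (AB) algorithm of Barr, Glover and Klingman [3], like Cunningham's network simplex method [6], leaves the entering arc entirely to the user. The main theorem of [3] says that the algorithm is finite for every sequence of choices, but it gives no explicit bound.

Polynomial bounds were later obtained by restricting the choice. Hung [9], Orlin [12], and Ahuja and Orlin [1] each did this, and Akgül [2] gave a rule that needs only $O(n^2)$ pivots. Less is known about the unrestricted algorithm. Cunningham [7] showed that strongly feasible bases allow exponentially many consecutive degenerate pivots. Summing the node potentials, as in [1, 12], gives $O(n^2C)$ pivots for integer costs of magnitude at most $C$. For real costs, the only earlier bound we know is the number of eligible bases, which is $n^{n-2}\,n!$ for a complete problem.

Our aim is to make the theorem of [3] quantitative while keeping the entering arc arbitrary. Let $m$ be the number of arcs and put
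$$\lambda=n\log(m/n),$$
with all logarithms to base 2. There are three findings.

(1) For all real costs, every run has fewer than $2\cdot n!$ pivots and fewer than $(n+1)2^\lambda$ pivots.

(2) For independent costs in $[0,1]$ with densities at most $\phi$, the longest run has expected length $O(mn^3\phi\,4^{\sqrt\lambda})$. The starting basis and the entering arcs may be chosen after the costs are seen.

(3) The bound $2\cdot n!$ is attained within a factor $O(n^72^n)$. The exponents $\lambda$ and $\sqrt\lambda$ are attained within constant factors, on suitable arc sets, whenever $m/n$ exceeds an absolute constant.

The model in (2) is Beier and Vöcking's form [4] of the smoothed analysis of Spielman and Teng [15]. In this model Cornelissen and Manthey [5] proved a lower bound, polynomial in the network size and $\phi$, for the network simplex method on minimum cost flows. We know of no earlier subexponential upper bound, or superpolynomial lower bound for uniform costs, for the unrestricted AB algorithm.

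Several ingredients come from earlier work. The family of matchings carried by a tree appears in the linkage trees of Sturmfels and Zelevinsky [16]. Bounding the probability that many linearly independent forms are all small is a standard step in smoothed local search; see Etscheid and Röglin [8]. Pak [13] used lexicographic costs to obtain monotone edge paths of length proportional to $n!$ on the assignment polytope. We use such costs too, but must construct a path that the AB algorithm can follow. Michel and Scott [11] built a binary counter from finely tuned sums of random weights to obtain a $2^{\Omega(\sqrt n)}$ lower bound for a Max-Cut heuristic. Section 4.3 follows that plan with a different counter and a different tuning device.

## 2. BACKGROUND MATERIAL

There are $n\ge2$ origins, $n$ destinations, and a set $A$ of $m$ arcs from origins to destinations. The problem is
$$\text{Minimize }\sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{subject to}\quad\sum_jx_{ij}=1,\quad\sum_ix_{ij}=1,\quad x\ge0 .$$
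It is *complete* if $m=n^2$.

A basis is a spanning tree $T$. Its node potentials satisfy $R_i+K_j=c_{ij}$ on basic arcs. The *violation* of an arc is
$$\delta_T(i,j)=R_i+K_j-c_{ij}.$$
For a nonbasic arc this is an alternating sum of the costs on the cycle that the arc forms with $T$.

An *alternating path (AP) basis* [3] is a feasible basis rooted at an origin $\rho$, in which the links from an origin to its children carry flow 1 and the links from a destination to its children carry flow 0. We assume that $A$ contains an AP basis. Any artificial arcs needed for this are counted in $A$, and infeasibility is detected through them as in [3].

An *exchange* adds a nonbasic arc $(i,j)$ and drops the other arc at origin $i$ on the resulting cycle. This yields another AP basis with the same root. The exchange is a *pivot* of the AB algorithm if the entering arc has violation $\delta>0$. A *run* is any sequence of consecutive pivots. If no pivot is available, the basis is optimal.

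We write $L$ for the greatest number of pivots in a run, over all starting AP bases and all entering choices. Adding arcs to $A$ cannot decrease $L$.

A pivot changes the potentials on only one side of the leaving arc. There the origin potentials shift by $\delta$ in one direction and the destination potentials by $\delta$ in the other. Hence **a pivot with violation $\delta$ changes the violation of any arc by at most $\delta$.**

## 3. SKELETON DEFINITION AND PROPERTIES

**Remark 1:** A spanning tree is an AP basis with root $\rho$ exactly when $\rho$ has degree one and every other origin has degree two. There are at most $2^{2\lambda}$ AP bases in all.

*Proof:* In an AP basis each origin has exactly one child. Conversely, if each origin has one child, the links to these children form an assignment, which is then the basic solution. An AP basis is therefore specified by two arcs at each origin, the two being equal at the root. If $\deg(i)$ is the number of arcs of $A$ at origin $i$, the arithmetic-geometric mean inequality gives
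$$\prod_i\deg(i)\le(m/n)^n=2^\lambda .\tag{1}$$
Squaring gives the count. ∎

**Definition:** The *skeleton* of an AP basis is the tree on the destinations obtained by deleting $\rho$ and treating each other origin as an edge between its two neighbors. The neighbor of $\rho$ is the *top*. For each destination $j$, let $M_j$ be the matching that assigns every nonroot origin to the end of its edge farther from $j$, and let $f_j$ be its cost.

The matching $M_j$ covers every destination except $j$. If $j_0$ is the top, the current assignment consists of $M_{j_0}$ and $(\rho,j_0)$. Its cost is $z=c_{\rho j_0}+f_{j_0}$.

Summing $R_i+K_l=c_{il}$ over $M_j$ shows that $f_j+K_j$ does not depend on $j$. Consequently
$$f_j-f_l=K_l-K_j,\qquad\text{and}\qquad f_b=f_a+c_{ia}-c_{ib}\ \text{ if origin $i$ is the edge }\{a,b\}.\tag{2}$$

**Remark 2:** Consider an exchange whose entering arc $(i,j)$ has violation $\delta$, of either sign.

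a) If $i=\rho$, the skeleton is unchanged and $z$ decreases by $\delta$.

b) Otherwise let $i$ be the edge $\{a,b\}$, with $a$ nearer to $j$, and let $S$ be the set of destinations on the side of $b$. The edge becomes $\{j,b\}$. For $l\notin S$, the matching $M_l$ is unchanged. For $l\in S$, the cost $f_l$ decreases by $\delta$.

In case b) we say that $b$ is *hung from* $j$, and that the rest of $S$ is *carried* with it. Such an exchange is a pivot exactly when it lowers $f_b$.

*Proof:* In case a) the top changes from $j_0$ to $j$. By (2), $z$ decreases by $c_{\rho j_0}-c_{\rho j}+K_j-K_{j_0}=\delta$.

In case b) the leaving arc is $(i,a)$. Seen from $l\notin S$, every edge keeps its farther end, so $M_l$ is unchanged. The edges within $S$ are unchanged, so by (2) all $f_l$ with $l\in S$ change equally. Finally, $f_b$ passes from $f_a+c_{ia}-c_{ib}$ to $f_j+c_{ij}-c_{ib}$. The decrease is $K_j-K_a+c_{ia}-c_{ij}=\delta$. ∎

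Thus none of the $n+1$ numbers $z,f_1,\dots,f_n$ increases during a run, and every pivot, degenerate or not, lowers at least one of them.

**Remark 3:** If the bases of a run together contain $2n-1+s$ arcs, the run has at most $(n+1)(2^s-1)$ pivots.

*Proof:* Fix $j$. Any two versions of $M_j$ cover the same nodes, so their symmetric difference is a union of cycles. They therefore coincide if they agree on the $s$ arcs outside the first basis. Hence $f_j$ takes at most $2^s$ values. The same argument applies to $z$, and Remark 2 finishes the proof. ∎

**Remark 4:** If all costs lie in $[0,C]$, the violations of the entering arcs of a run sum to at most $n^2C$.

*Proof:* The quantity $z+\sum_jf_j$ lies in $[0,n^2C]$, and a pivot with violation $\delta$ lowers it by at least $\delta$. ∎

By Remark 3, a long stretch of pivots uses many arcs. By Remark 4, some long stretch hardly moves the potentials. The next lemma applies both facts at every scale around a single basis.

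**Lemma 1:** Suppose all costs lie in $[0,C]$ and $L\ge(n+1)2^q$ for an integer $q\ge0$. Then there are an AP basis $T$ and distinct nonbasic arcs $e_0,\dots,e_q$ with
$$|\delta_T(e_s)|\le n^2C\,2^{s-q}\qquad(0\le s\le q).\tag{3}$$

*Proof:* Let $W_q$ be a run of exactly $(n+1)2^q$ pivots. Given $W_s$ with $s\ge1$, split it into two consecutive halves, and let $W_{s-1}$ be a half with the smaller sum of entering violations. Then $W_s$ has $(n+1)2^s$ pivots. By Remark 4, its entering violations sum to at most $n^2C2^{s-q}$.

Let $T$ be the first basis of $W_0$. It is a basis of every $W_s$. By Remark 3, the bases of $W_s$ contain at least $s+1$ arcs outside $T$. Each of these arcs has violation zero at some basis of $W_s$, and only pivots of $W_s$ separate that basis from $T$. Each therefore satisfies the bound in (3). Now choose $e_0,e_1,\dots,e_q$ in turn, avoiding earlier choices. ∎

We can now prove the strengthened convergence theorem. The forest in part b) allows the artificial arcs of a fixed starting basis to keep fixed costs.

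**Theorem 1:**

a) For all real costs, $L\le2\cdot n!-n-1$ and $L<(n+1)2^\lambda$.

b) Let $F\subsetneq A$ be a fixed forest, possibly empty, whose arcs have fixed costs in $[0,C]$. Let the other costs be independent, with values in $[0,C]$ and densities at most $\phi$. Then
$$\mathbb E\,L\le64\,mn^3\phi C\,4^{\sqrt\lambda},\qquad \Pr\!\left[L\ge16\,mn^3\phi C\,4^{\sqrt\lambda}\right]\le2^{-\sqrt\lambda}.$$

*Proof:* a) Each $f_j$ has at most $(n-1)!$ possible values, and $z$ has at most $n!$. Remark 2 gives
$$L\le n\big((n-1)!-1\big)+(n!-1).$$
By (1), each of these $n+1$ quantities also has at most $2^\lambda$ possible values. This gives the second bound.

b) Fix an AP basis $T$ and distinct nonbasic arcs $e_0,\dots,e_{r-1}$. The violations $\delta_T(e_s)$ are integer linear forms in the costs. Their coefficient vectors are signed fundamental cycles, so they are linearly independent and lie in the null space of the constraint matrix. No nonzero vector of that null space is supported on a forest. The vectors therefore remain independent when the coordinates in $F$ are deleted.

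Choose $r$ arcs outside $F$ on which the vectors form a nonsingular matrix, and condition on all other costs. The determinant is a nonzero integer, so the joint density of the $r$ violations is at most $\phi^r$. Hence the first $r$ inequalities of (3) hold with probability at most
$$(2\phi n^2C)^r\,2^{r(r-1)/2-qr}.$$

Put $\kappa=\lceil\log(2m\phi n^2C)\rceil$, which is positive because $\phi C\ge1$, and take $q=\kappa+r$. There are at most $2^{2\lambda}m^r$ choices of the basis and the arcs. Lemma 1 gives
$$\Pr\big[L\ge(n+1)2^{\kappa+r}\big]\le2^{2\lambda-r(r+1)/2}.$$

Let $r_0=\lceil2\sqrt\lambda\rceil$ and $x=(n+1)2^{\kappa+r_0}$, so that $x\le16mn^3\phi C\,4^{\sqrt\lambda}$. Taking $r=r_0+u$ for an integer $u\ge0$ yields
$$\Pr[L\ge2^ux]\le2^{-\sqrt\lambda-u(u+1)/2}.$$
The case $u=0$ is the stated tail bound. Moreover,
$$\mathbb E\,L\le x+\sum_{u\ge0}2^ux\,2^{-u(u+1)/2}<4x.\qquad∎$$

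## 4. SHARPNESS CONSIDERATIONS

### 4.1 Runs of Factorial Length

Take the complete problem with root origin $n$, zero costs at the root, and
$$c_{ij}=(n-j)\,n^{n-1-i}\qquad(1\le i\le n-1).$$
Of two matchings of the same nonroot origins, the cheaper is the one that gives the larger destination to the first origin on which they differ.

**Definition:** A *tree of order $t$* is a tree on some $t+1$ destinations whose edges are the origins $n-t,\dots,n-1$. We name its destinations $1,\dots,t+1$ in increasing order. Its first origin is the *leader* and its second is the *deputy*.

The tree is *in position $p$* if $p$ is a leaf joined by the leader to a smaller destination. Deleting this leaf leaves the *remainder*, a tree of order $t-1$. A tree is *ready* if it is in position 2 or 3.

A tree of order $t$ is the skeleton of a smaller problem, so Remark 2 applies to it. A pivot in the remainder is also a pivot in the whole tree, because it has the same cycle. It leaves the position unchanged.

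A tree in position $p\le t$ can be brought to position $p+1$ by the following procedure, called an *advance*.

1. Hang $p$ from $p+1$. The leader now separates a *new side*, consisting of $p$ alone, from an *old side*. Regard the old side as rooted at $p+1$.
2. Choose any $x\ne p+1$ on the old side and hang it, by its parent edge, from any destination on the new side. Its descendants are carried with it. Repeat until only $p+1$ is left on the old side.

In step 1 the leader's destination in $M_p$ rises to $p+1$. In step 2 its destination in $M_x$ rises from $p$ to $p+1$. All these exchanges are therefore pivots.

In a *plain* advance, step 2 always takes a leaf and hangs it from $p$. The result is a star with center $p$.

**Lemma 2:** Suppose a tree of order $t$ is in position $p$, where $4\le p\le t-1$, and its remainder is a star whose center is not 1, 2 or 3. Then two advances can bring it to position $p+2$ with a ready remainder.

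*Proof:* Perform step 1 of the first advance. The old side is now the given star, rooted at $p+1$. Let $x$ be the destination whose parent edge is the deputy, and choose $y'<y$ in $\{1,2,3\}\setminus\{x\}$.

Hang $y$ from $p$. This carries nothing, since $y$ is a leaf. Next hang $x$ from $y$. If $p+2$ is still on the old side, hang it from $x$. Complete the advance in any way.

The deputy is now the edge $\{x,y\}$, and $p+2$ is either $x$ or a neighbor of $x$. Indeed, if $p+2$ was carried by $x$, then $x$ was the center of the star.

Perform step 1 of the second advance, so that the old side is rooted at $p+2$. The path from $y$ to this root contains only $y$, $x$ and $p+2$. Thus the parent edge of $y$ is the deputy, and $y'$ is not an ancestor of $y$.

Hang $y'$ from $p+1$, which does not carry $y$. Hang each remaining child of $y$ from $p+1$. Then hang $y$ from $y'$, and finish by hanging what is left from $p+1$. Now $y\in\{2,3\}$ is a leaf joined by the deputy to $y'<y$, so the remainder is ready. ∎

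**Theorem 2:** For $n\ge8$, the complete problem above has $L\ge(n-7)!/2^{n-7}$. It also has a run with at least $(n-7)!/(n2^{n-7})$ nondegenerate pivots.

*Proof:* Put $N_4=N_5=N_6=1$ and $N_t=\lfloor(t-5)/2\rfloor N_{t-1}$ for $t\ge7$. We show by induction that every ready tree of order $t\ge4$ starts a run of at least $N_t$ pivots ending in a star with center $t$.

First make plain advances to position 5. The remainder is then a star with center 4. While the position $p$ satisfies $p+2\le t$, apply Lemma 2 and then perform the inductive run in the remainder. That run ends in a star whose center has rank $t-1>3$ in the remainder, so the hypothesis of Lemma 2 on the remainder is restored. Finally, make plain advances to position $t+1$.

The last advance is plain in every case, so the final tree is as required. For $t\le6$ at least one pivot has been made. For $t\ge7$ there have been $\lfloor(t-5)/2\rfloor$ inductive runs. This completes the induction, and
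$$N_{n-1}\ge\prod_{t=7}^{n-1}\frac{t-6}{2}=\frac{(n-7)!}{2^{n-7}}.$$

These pivots do not depend on which destination is the top. Each lowers some $f_j$, so one $f_j$ is lowered at least $N_{n-1}/n$ times. With that $j$ as the top, those pivots are nondegenerate. ∎

### 4.2 Degenerate Runs

The remaining constructions keep the assignment and the top fixed. Let $o(v)$ be the origin assigned to destination $v$. For $v$ other than the top, regard an arc $(o(v),u)$ with $u\ne v$ as a *step* from $u$ to $v$ of length $c_{o(v),u}-c_{o(v),v}$.

Root the skeleton at the top. By (2), $f_v-f_{\rm top}$ is the length of the skeleton path from the top to $v$. Call this the *distance* of $v$. By Remark 2, hanging $v$ from a nondescendant is a pivot exactly when it lowers the distance of $v$, and such a pivot is degenerate.

**Theorem 3:** If $50n\le m\le n^2$, some problem with $m$ arcs has a run of at least $2^{\lambda/16}$ pivots, all degenerate.

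*Proof:* Put $g+1=\lfloor\sqrt{m/(2n)}\rfloor$ and $k=\lfloor(n-3)/(g+1)\rfloor$. Then $g\ge4$ and $k\ge g+1$. The destinations are the top, two *hubs*, and $n-3$ *ordinary* destinations. From the ordinary ones form $k$ disjoint groups of size $g+1$.

Take an Euler tour of the digraph on the groups in which group $i$ points to groups $i+1,\dots,i+g$ modulo $k$. It gives a sequence $V_1,\dots,V_{kg}$ in which each group occurs $g$ times, consecutive groups differ, and no ordered consecutive pair repeats. Let $V_0$ consist of the top.

Give the assigned arcs cost zero. From each member of $V_{l-1}$ to the $x$th member of $V_l$, put a step of length $-x(g+2)^{-l}$. Put steps of length zero from the top and each ordinary destination to each hub, and from each hub to each ordinary destination. This uses at most $ng(g+1)+5n\le m$ arcs. Add further arcs arbitrarily to reach $m$.

We next define a family of paths from the top. The trivial path is *open*. An open path with $l-1<kg$ steps has one *extension* to each member of $V_l$ that it has not visited. There are at least two such members. The extension to the last of them is *closed* and is not extended further. The others are open.

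List all these paths in depth-first order, each before its extensions, taking extensions by increasing $x$. The list has three properties.

- Its lengths strictly decrease, as their expansions in base $g+2$ show.
- It contains $(g!)^k$ open paths with $kg$ steps, since the successive visits to a group offer $g,g-1,\dots,1$ open extensions.
- The successor $P'$ of a path $P$ consists of an initial segment of $P$ followed by one destination $v\notin P$.

The third property is immediate if $P'$ extends $P$ or replaces its last destination. Otherwise $P$ is closed and ends in some $V_{l+1}$. Its last two destinations are then replaced by a new member of $V_l$, and $V_l$ is disjoint from $V_{l+1}$.

Say that a skeleton *displays* $P$ if it contains $P$, both hubs are children of the end of $P$, and all ordinary destinations off $P$ are children of one hub. From such a skeleton we reach one displaying $P'$ as follows.

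1. Hang the leaf $v$ from its predecessor on $P'$.
2. Hang the hub that had no children from $v$.
3. Move the other destinations off $P'$, children before parents. Hang the ordinary ones from the hub just moved, and the other hub from $v$.

Every destination is a leaf when it is moved. Its old distance is at least the length of $P$, and its new distance is the smaller length of $P'$. Every exchange is therefore a degenerate pivot.

Displaying the paths in turn gives at least $(g!)^k\ge g^{kg/2}$ pivots. Since $n\ge50$, we have $kg\ge n/2$. Also $m/n<2(g+2)^2\le g^4$. The count is thus at least $2^{\lambda/16}$. ∎

### 4.3 Runs Under Random Costs

Select destinations called *junctions*: the top, and $a_l,b_l$ for $0\le l\le h$. A *route* is a directed path of steps from one junction to another. A *counter of height $h$* consists of $4h+2$ routes whose interiors are disjoint and contain no junctions. The routes and their *nominal lengths* are:

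- from the top to $a_0$ and to $b_0$, with nominal lengths 1 and 0;
- for $l\ge1$, from each of $a_{l-1},b_{l-1}$ to $a_l$, with nominal length $2^{-l}$;
- for $l\ge1$, from each of $a_{l-1},b_{l-1}$ to $b_l$, with nominal length 0.

Each true length must exceed its nominal length by an amount in $[0,4^{-h}]$.

**Lemma 3:** Suppose there is a counter of height $h\ge1$, and a step from the top to each destination outside it. Then some run has $2^{h+1}-2$ pivots.

*Proof:* Make the outside destinations children of the top. Keep in the skeleton every step of every route except its last. Each junction other than the top then uses the last step of one incoming route, and a single exchange *switches* it to its other route, if it has one. We say that it *follows* the junction at which its current route starts.

We first calculate with nominal lengths. The procedure $\mathrm{Sweep}(l)$ starts from the following state:

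- the distances of $a_{l-1}$ and $b_{l-1}$ differ by $2^{1-l}$;
- both $a_l$ and $b_l$ follow the more distant of the two;
- for each $j>l$, both $a_j$ and $b_j$ follow $b_{j-1}$.

It switches $a_l$, calls $\mathrm{Sweep}(l+1)$, switches $b_l$, and calls $\mathrm{Sweep}(l+1)$ again. $\mathrm{Sweep}(h+1)$ does nothing.

We check by downward induction that both calls start from the required state, and that the net effect is to switch $a_l$ and $b_l$ only. After the first switch, $b_l$ is more distant than $a_l$ by $2^{-l}$. The first call is therefore valid, and makes $a_{l+1}$ and $b_{l+1}$ follow $a_l$. After the second switch, $a_l$ is more distant than $b_l$ by $2^{-l}$. The second call is valid, and makes them follow $b_l$ again.

Starting from its required state, $\mathrm{Sweep}(1)$ makes $2^{h+1}-2$ switches. Each lowers the nominal distance of the switched junction by at least $2^{1-h}$. A true distance exceeds the nominal one by an amount between 0 and $(h+1)4^{-h}<2^{1-h}$. Hence every switch is a pivot. ∎

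It remains to find such precise routes among random costs.

**Definition:** A *reservoir* consists of $w$ origins and $w$ destinations, divided into ordered blocks of $d$ origins and $d$ destinations. Each origin has arcs to the destinations of its own block and the preceding block. The origins of the first block have arcs to all junctions. The origin $o(v)$ of each junction $v$ has arcs to the destinations of the last block.

A *traversal* from junction $u$ to junction $v$ is a path
$$u,\ i_1,\ j_1,\ i_2,\ j_2,\ \dots,\ i_w,\ j_w,\ o(v)$$
that visits all nodes of the first block, then all nodes of the second, and so on. Its *sum* is
$$S=c_{i_1u}-c_{i_1j_1}+c_{i_2j_1}-\dots-c_{i_wj_w}+c_{o(v),j_w}.$$

Assigning each $i_s$ to $j_s$ turns a traversal into a route of length $S-c_{o(v),v}$.

**Lemma 4:** There is an absolute constant $w_0$ with the following property. Let $w\ge w_0$, $d\ge256$, $\tau\in[0,2]$ and $d^{-w}\le\eta\le1$. Let the arcs meeting the reservoir have independent uniform costs in $[0,1]$. Then, for given $u$ and $v$, with probability at least $1/10$ some traversal has $S\in[\tau,\tau+\eta]$.

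*Proof:* Let $\psi_k$ be the density of a sum of $k$ independent uniform variables on $[-\frac12,\frac12]$. Always $\psi_k\le1$. The local limit theorem for bounded densities [14, Chapter VII] gives
$$\sup_x\left|\sqrt k\,\psi_k(x)-\sqrt{6/\pi}\,e^{-6x^2/k}\right|\to0.$$
For large $k$, therefore, $\psi_k\le2/\sqrt k$ everywhere and $\psi_k\ge1/\sqrt k$ on $[-3,3]$.

There are $Z=(d!)^{2w/d}\ge(d/e)^{2w}$ traversals. For each, $S-\frac12$ has density $\psi_{2w+1}$. Each sum thus lies in the interval with the same probability $p\ge\eta/\sqrt{2w+1}$. The number $X$ of successful traversals satisfies
$$\mathbb EX=Zp\ge(d/e^2)^w/\sqrt{2w+1}.$$

Consider two distinct traversals, and condition on the costs of their common arcs. Their sums become independent, and each retains at least one random term. Both succeed with probability at most $\eta^2\le(2w+1)p^2$. If they share fewer than $w$ arcs, each retains at least $w+2$ terms, and the bound improves to $4\eta^2/(w+2)\le8p^2$.

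Now count the traversals sharing at least $w$ arcs with a fixed traversal $P$. Each of the $2w+1$ successive arcs runs forward along $P$, runs backward along $P$, or is not in $P$. At most $w+1$ are of the last kind, and each of these has at most $d$ possible next nodes. The fraction of such traversals is at most
$$3^{2w+1}d^{w+1}/Z\le3d\,(9e^2/d)^w\le201\cdot2^{1-w}.$$

It follows that, for all large $w$,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+8+201(2w+1)2^{1-w}\le10.$$
The Cauchy–Schwarz inequality gives $\Pr[X>0]\ge1/10$. ∎

**Theorem 4:** For $2^{24}n\le m\le n^2$ there is a set of $m$ arcs such that, with independent uniform costs in $[0,1]$,
$$\Pr\big[L\ge2^{\sqrt\lambda/1000}\big]\to1\qquad(n\to\infty),$$
uniformly in $m$. For the complete problem with these costs, $L=2^{\Theta(\sqrt{n\log n})}$ with probability tending to one.

*Proof:* Let $n$ be large. Put
$$d=\lfloor(m/n)^{1/3}\rfloor,\qquad\Lambda=\sqrt{n\log d},\qquad h=\lfloor\Lambda/400\rfloor.$$
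Then $256\le d\le n^{1/3}$ and $\Lambda\ge\sqrt\lambda/2$. Let $w$ be the least multiple of $d$ that is at least $n/\Lambda$. We have $w_0\le w\le2n/\Lambda$ and $d^{-w}\le2^{-\Lambda}\le4^{-h}$.

Take $G=\lfloor n/(2w)\rfloor$ disjoint reservoirs, so that $\Lambda/4-1\le G\le\Lambda/2$. Outside them choose $2h+3$ junctions and their origins, with $o(\text{top})=\rho$. Extend this pairing to a default assignment that pairs each reservoir within itself.

Let $A$ contain the default assignment, an arc from every origin to the top, and the arcs in the definition of the reservoirs. Their number is at most
$$2n+dn+2dG(2h+3)\le n(2+d+d\log d)\le m.$$
Add further arcs arbitrarily to reach $m$. They will not be used.

Condition on the costs $c_{o(v),v}$ at the junctions, and list the $4h+2$ routes needed for a counter. Examine the reservoirs in turn, trying each for the first route still missing. If that route ends at $v$, take $\eta=4^{-h}$ and let $\tau$ be its nominal length plus $c_{o(v),v}$.

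Different trials inspect disjoint sets of arcs. By Lemma 4, each succeeds with conditional probability at least $1/10$. The probability that the counter is not completed is therefore at most the probability that a binomial variable with parameters $G$ and $1/10$ is below $4h+2$. Its mean is at least $\Lambda/40-1$, while $4h+2\le\Lambda/100+2$. By Chebyshev's inequality this probability tends to zero.

Use the assignment given by the traversal in each successful reservoir, and the default assignment elsewhere. Lemma 3 gives
$$L\ge2^{h+1}-2\ge2^{\sqrt\lambda/1000}.$$
The last assertion follows by taking $m=n^2$ and applying Theorem 1b) with $C=\phi=1$. ∎

## 5. COMPARISON OF BOUNDS

Table I collects the results for large $n$. The second and fourth rows concern the worst arc set of size $m$, with $m/n$ above the constants in Theorems 3 and 4. The last two rows hold with probability tending to one.

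**TABLE I. LENGTH OF THE LONGEST RUN**

| Arcs | Costs | Lower bound | Upper bound |
|---|---|---|---|
| Complete | Worst case | $(n-7)!/2^{n-7}$ | $2\cdot n!$ |
| $m$ arcs | Worst case | $2^{\lambda/16}$ | $(n+1)2^\lambda$ |
| Complete | Independent uniform | $2^{\Omega(\sqrt{n\log n})}$ | $2^{(2+o(1))\sqrt{n\log n}}$ |
| $m$ arcs | Independent uniform | $2^{\Omega(\sqrt\lambda)}$ | $2^{(2+o(1))\sqrt\lambda}$ |

a) By Remark 1 and Cayley's formula, a complete problem has $n^{n-2}\,n!$ AP bases with a given root. This is the bound obtained from the absence of repeated bases in [3]. Theorem 1a) replaces the factor $n^{n-2}$ by 2.

b) Theorem 1b) fails for general descent along edges of the assignment polytope. Kane, Lovett and Rao [10] proved that a set of pairwise nonadjacent extreme points has at most $n!/2^{(n-4)/2}$ members. Suppose all assignments have distinct costs, and label each by the length of the longest decreasing edge path starting from it. Points with equal labels are nonadjacent, so some decreasing path has at least $2^{(n-4)/2}$ points. With uniform costs such paths exist almost surely, yet with probability tending to one every AB run is far shorter.

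c) The lower bounds choose the starting basis and the entering arcs with knowledge of the costs. They concern the unrestricted algorithm, and are consistent with the polynomial bounds for the particular rules of [1, 2, 9, 12]. The factor of about $2^n$ in the first row, and the exact constants in the other exponents, remain undetermined.
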